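\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RD}{\mathbb{RD}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{Surrogate Bounds for the Risk Difference:\\
Short Proof, Correction, and Tightness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fair classifiers are often trained by constraining a surrogate of the risk
difference. The main theorem of Zhang, Wu, and Wu (2018) bounds the true risk
difference in terms of this surrogate. We give a proof that consists of taking
the expectation of one pointwise inequality. It needs no Jensen's inequality,
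no convexity of the $\psi$-transform, and no derivatives. The printed theorem
requires a correction: it can fail when the non-sensitive group makes up more
than half of the population, as a two-point example shows. Our argument gives a
tight bound for all group proportions. This bound implies the printed one when
the proportion is at most one half, and more generally for every surrogate and
proportion for which the printed one is true.
\end{abstract}

\section{Introduction}
The risk difference of a classifier is the gap between its acceptance rates in
two groups. It is hard to constrain directly, so learning methods commonly
replace its indicator functions with convex or concave surrogates. One then
needs to know what the surrogate says about the original quantity.
\citet[Theorem~3]{ZWW} answer this question with a pair of inequalities, which
we call the ZWW bounds.

Their proof follows the standard scheme of \citet{BJM}. One evaluates a
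sign-constrained minimum, proves that the resulting transform $\psi$ is convex,
applies Jensen's inequality, and identifies $\psi$ with a conditional gap on
both sides of the decision threshold. The last step relies on a symmetry that
is lost when the two groups have different sizes. As we will see, this affects
the statement as well as the proof. If the non-sensitive group has proportion
$p>1/2$, the ZWW bounds are false in general.

In this paper, we replace the scheme with a direct argument. We split the two
group densities into their common part and a remainder. Both the true and the
surrogate risk difference are linear in these two parts, so a single pointwise
comparison can be integrated as it stands. Convexity of the surrogate $\kappa$
enters only through $\kappa(\alpha)+\kappa(-\alpha)\ge2\kappa(0)$, and no
outside result is used. The outcome is Theorem~\ref{thm:main}, which holds for
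every $p$. It gives the ZWW bounds for $p\le1/2$, and in an explicit range for
$p>1/2$ (Corollary~\ref{cor:zww}). The whole proof is Appendix~\ref{app:main}.
Separately, we show that the bound is tight, so that the short proof loses
nothing (Theorem~\ref{thm:tight} and Corollary~\ref{cor:all}).

\section{The Fairness-aware Classification Setting}
This section fixes notation and states the ZWW bounds. Let $\X$ be the feature
vector and $S\in\{s^+,s^-\}$ the sensitive attribute, where $s^+$ is the
non-sensitive group. Put $p=P(S=s^+)\in(0,1)$ and $\eta(\x)=P(S=s^+\mid\x)$.
All functions are measurable, and expectations are taken over $\X$.

\subsection{Risk Difference}
Relative to the law of $\X$, the two groups have densities
\[
 a=\frac{\eta}{p},\qquad b=\frac{1-\eta}{1-p}.
\]
A classifier $f$ with values in $\{-1,1\}$ has risk difference
\begin{equation}\label{eq:rd}
 \RD(f)=P(f=1\mid s^+)-P(f=1\mid s^-)=\E\big[a\I_{f=1}+b\I_{f=-1}\big]-1 .
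\end{equation}
Let $\RD^-$ and $\RD^+$ be its infimum and supremum over all classifiers. Since
$\RD(-f)=-\RD(f)$, we have $\RD^+=-\RD^-$. A real-valued predictive function
$h$ induces $f=\operatorname{sign}(h)$, with ties at $h=0$ broken in any way,
and we write $\RD(h)=\RD(f)$.

\subsection{Surrogate Risk Difference}
For a convex $\kappa\colon\R\to\R$ and $\eta\in[0,1]$, put
\begin{gather*}
 C^\eta_\kappa(\alpha)=a\,\kappa(\alpha)+b\,\kappa(-\alpha)-1,\\
 H^-_\kappa(\eta)=\inf_{\alpha\in\R}C^\eta_\kappa(\alpha),\qquad
 H^\circ_\kappa(\eta)=\inf_{\alpha:\,\alpha(\eta-p)\ge0}C^\eta_\kappa(\alpha).
\end{gather*}
For a concave $\delta\colon\R\to\R$, define $C^\eta_\delta$ in the same way and
put
\[
 H^+_\delta(\eta)=\sup_{\alpha\in\R}C^\eta_\delta(\alpha),\qquad
 H^\circ_\delta(\eta)=\sup_{\alpha:\,\alpha(\eta-p)\le0}C^\eta_\delta(\alpha).
\]
The surrogate risk differences are $\RD_\kappa(h)=\E[C^\eta_\kappa(h)]$ and
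$\RD_\delta(h)=\E[C^\eta_\delta(h)]$, with extreme values
$\RD^-_\kappa=\E[H^-_\kappa(\eta)]$ and $\RD^+_\delta=\E[H^+_\delta(\eta)]$. We
work with
\[
 \Delta_\kappa(h)=\E\big[C^\eta_\kappa(h)-H^-_\kappa(\eta)\big],\qquad
 \Delta_\delta(h)=\E\big[H^+_\delta(\eta)-C^\eta_\delta(h)\big].
\]
These always exist in $[0,\infty]$. They equal $\RD_\kappa(h)-\RD^-_\kappa$ and
$\RD^+_\delta-\RD_\delta(h)$ whenever those differences are defined. Finally,
for $0\le\mu\le1/p$ and $\eta_\mu=p+p(1-p)\mu$, let
\[
 \psi_\kappa(\mu)=H^\circ_\kappa(\eta_\mu)-H^-_\kappa(\eta_\mu),\qquad
 \psi_\delta(\mu)=H^+_\delta(\eta_\mu)-H^\circ_\delta(\eta_\mu).
\]

The ZWW bounds assert that, if $\kappa$ and $\delta$ have positive derivatives
at zero, then every $h$ satisfies\footnote{We fix two slips in the concave case
of \citet{ZWW}. The right side of \eqref{eq:zww2} is printed there with
subscript $\kappa$, although its proof has $\delta$. Also, $H^\circ_\delta$ is
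described as a minimum over $\alpha(\eta-p)\ge0$, which would make
$\psi_\delta$ infinite for the hinge surrogate. We use the mirror image of
$H^\circ_\kappa$, which gives the hinge value listed in that paper.}
\begin{align}
 \psi_\kappa\big(\RD(h)-\RD^-\big)&\le\Delta_\kappa(h),\label{eq:zww1}\\
 \psi_\delta\big(\RD^+-\RD(h)\big)&\le\Delta_\delta(h).\label{eq:zww2}
\end{align}

\section{Bounding the Risk Difference with the Overlap}
We call $\min(a,b)$ the overlap of the two groups. Its total mass turns out to
be $1-\RD^+$, and every classifier pays for it in \eqref{eq:rd}. A classifier
pays the remainder $|a-b|$ in addition exactly where it agrees with the sign of
$a-b$. At such points the surrogate cost of $h$ is at least the cost of the
score $0$. It therefore suffices to measure how much can be gained by moving
the score away from $0$.

\begin{definition}
For $\mu,w\ge0$, the gain at remainder $\mu$ and overlap $w$ is
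\[
 G_\kappa(\mu,w)=\sup_{\alpha\in\R}\Big\{\mu\big[\kappa(0)-\kappa(\alpha)\big]
   -w\big[\kappa(\alpha)+\kappa(-\alpha)-2\kappa(0)\big]\Big\}.
\]
For concave $\delta$, we set $G_\delta=G_{\tilde\kappa}$, where
$\tilde\kappa(\alpha)=-\delta(-\alpha)$.
\end{definition}

The second bracket is nonnegative by convexity, so $G_\kappa$ is nonincreasing
in $w$. Our main results are the following theorem and corollary. Both are
proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $\kappa$ be convex with $\kappa(\alpha)\ge\kappa(0)$ for $\alpha\ge0$, and
let $\delta$ be concave with $\delta(\alpha)\le\delta(0)$ for $\alpha\le0$.
For every $p\in(0,1)$ and every predictive function $h$,
\begin{align*}
 G_\kappa\big(\RD(h)-\RD^-,\,1-\RD^+\big)&\le\Delta_\kappa(h),\\
 G_\delta\big(\RD^+-\RD(h),\,1-\RD^+\big)&\le\Delta_\delta(h).
\end{align*}
\end{theorem}

The hypotheses hold whenever $\kappa'(0)>0$ and $\delta'(0)>0$, by the tangent
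line inequality at zero.

\begin{corollary}\label{cor:zww}
Under the same hypotheses, $\psi_\kappa(\mu)=G_\kappa(\mu,1-p\mu)$, and likewise
for $\delta$. If $p\le1/2$, then \eqref{eq:zww1} and \eqref{eq:zww2} hold for
every $h$. For arbitrary $p$, \eqref{eq:zww1} holds when
$\RD(h)\le\frac{1-p}{p}\RD^+$, and \eqref{eq:zww2} holds when
$\RD(h)\ge-\frac{1-p}{p}\RD^+$.
\end{corollary}

Thus the ZWW bounds use $1-p\mu$ where the true overlap is $1-\RD^+$.
Table~\ref{tab:G} lists the gain for three common surrogates, each obtained by
a one-variable maximization. The hinge gain does not depend on $w$, so for the
hinge surrogate the ZWW bounds hold for every $p$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}
\hline
Surrogate & $\kappa(\alpha)$ & $\delta(\alpha)$ &
 $G_\kappa(\mu,w)=G_\delta(\mu,w)$ for $\mu>0$\\ \hline
Hinge & $\max\{1+\alpha,0\}$ & $\min\{\alpha,1\}$ & $\mu$\\
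Square & $(1+\alpha)^2$ & $1-(1-\alpha)^2$ & $\mu^2/(\mu+2w)$\\
Exponential & $e^{\alpha}$ & $1-e^{-\alpha}$ & $(\sqrt{\mu+w}-\sqrt w)^2$\\
\hline
\end{tabular}
\caption{Gains of common surrogates. For the square surrogate, the definition
of $\psi_\kappa$ gives $\mu^2/(2+(1-2p)\mu)$, rather than the value $\mu^2$
tabulated by \citet{ZWW}.}
\label{tab:G}
\end{table}

\section{The Tightness of the Bounds}
The restriction for $p>1/2$ in Corollary~\ref{cor:zww} cannot be removed.
Consider the population in Table~\ref{tab:ex}, which has $p=3/4$ and
$\RD^+=1/2$.

\begin{table}[ht]
\centering
\begin{tabular}{|c|cc|}
\hline
 & $\x_1$ & $\x_2$\\ \hline
$s^+$ & 90 & 30\\
$s^-$ & 10 & 30\\ \hline
\end{tabular}
\caption{A population of 160 individuals on which the ZWW bounds fail.}
\label{tab:ex}
\end{table}

Take $\kappa(\alpha)=(1+\alpha)^2$, $h(\x_1)=t$ and $h(\x_2)=-t$. Each of the
two points contributes
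\[
 \tfrac34(1+t)^2+\tfrac14(1-t)^2=\tfrac34+\big(t+\tfrac12\big)^2
\]
to $\RD_\kappa(h)+1$, so $\Delta_\kappa(h)=2(t+\frac12)^2$. For $t=1/20$ we get
$\RD(h)-\RD^-=1$ and $\Delta_\kappa(h)=0.605$. On the other hand, at
$\eta_1=15/16$ we have $C^{\eta_1}_\kappa(\alpha)=\frac12+2\alpha+\frac32\alpha^2$.
Its minimum is $\frac12$ over $\alpha\ge0$ and $-\frac16$ over $\R$. Hence
\[
 \psi_\kappa(1)=\tfrac23>0.605,
\]
and \eqref{eq:zww1} fails. By symmetry, \eqref{eq:zww2} fails for $-h$ and
$\delta(\alpha)=1-(1-\alpha)^2$.

The step of the original proof that breaks is the identity
$\psi_\kappa(|a-b|)=H^\circ_\kappa(\eta)-H^-_\kappa(\eta)$. It is valid for
$\eta\ge p$, but not in general for $\eta<p$. At $\x_2$ its two sides are $4/3$
and $2/3$.

The example extends to a matching construction for Theorem~\ref{thm:main},
given in Appendix~\ref{app:tight}. We state the convex case, of which the
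concave case is the mirror image.

\begin{theorem}\label{thm:tight}
Let $\kappa$ be as in Theorem~\ref{thm:main}, and fix $p\in(0,1)$, $T\in[0,1]$
and $\mu\in[0,2T]$. Suppose that $\kappa$ is bounded below or that $\mu=2T$.
Over all distributions with $P(S=s^+)=p$ and $\RD^+=T$, and all $h$ with
$\RD(h)-\RD^-=\mu$, the infimum of $\Delta_\kappa(h)$ is $G_\kappa(\mu,1-T)$.
\end{theorem}

Applying this with $\mu/2$ in place of $T$, and using monotonicity in $w$,
gives the following.

\begin{corollary}\label{cor:all}
Fix $p$, and let $\kappa$ be as in Theorem~\ref{thm:main}. Suppose that
\eqref{eq:zww1} holds for all distributions with this $p$ and all $h$ for which
its left side is defined. Then, for $T\in[0,1]$ and
$0\le\mu\le\min\{2T,1/p\}$,
\[
 \psi_\kappa(\mu)\le G_\kappa(\mu,1-\mu/2)\le G_\kappa(\mu,1-T).
\]
In particular, \eqref{eq:zww1} follows from Theorem~\ref{thm:main}.
\end{corollary}

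For the square and exponential surrogates, the gain is strictly decreasing in
$w$ when $\mu>0$. Theorem~\ref{thm:tight} then gives a counterexample to
\eqref{eq:zww1} whenever $\mu\le2T$ and $T<p\mu\le1$. For these surrogates, the
range in Corollary~\ref{cor:zww} is therefore exact.

\section{Related Work}
Comparisons between excess classification risk and excess surrogate risk go
back to \citet{Zhang04} and \citet{BJM}. \citet{Scott} treats asymmetric costs.
He takes the smaller of the conditional gaps on the two sides of the threshold,
forms a convex envelope, and applies Jensen's inequality. That two-sided
minimum is the ingredient missing from the proof in \citet{ZWW}. A conference
version of the latter paper appeared as \citet{WZW}; our numbering and
corrections refer only to the arXiv text. \citet{Lohaus} and \citet{Yao} study
how relaxed constraints can fail to deliver fairness. Recently, \citet{Song}
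obtained calibration inequalities for fairness-regularized risks, again through
a convex envelope.

The shortest derivation from earlier results that we know uses the link between
demographic parity and balanced error \citep{Feldman,MW}, for which surrogate
bounds were studied by \citet{Menon13}. One reweights the groups to equal size
and applies the theorem of \citet{BJM}. For nonnegative $\kappa$ this gives
$G_\kappa(\mu,1-\mu/2)\le\Delta_\kappa(h)$ with $\mu=\RD(h)-\RD^-$, which must
still be compared with $\psi_\kappa$. Written out in full, that route contains
the change of measure, the symmetry and convexity of the transform, and the
Jensen step. Our proof has none of these steps, and its conclusion is stronger
because $1-\RD^+\le1-\mu/2$.

The devices we combine are standard. Splitting off the common part of two
densities is familiar from total variation distance and maximal coupling. The
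even part of a margin loss is exploited by \citet{Patrini}. Taking a supremum
after an expectation is the principle behind Jensen's inequality itself; the
saving here is that the linear lower bounds are explicit from the start. The
closest precedent for the form of Theorem~\ref{thm:main} is
\citet[Theorem~2]{Yang}, who bound Kullback--Leibler divergence from below in
terms of the excess error and the Bayes error, using Jensen's inequality. For
the logistic surrogate, our bound is the balanced two-class form of theirs. Our
construction for Theorem~\ref{thm:tight} is a symmetrized version of their
extremal example.

\section{Conclusions}
We bounded the risk difference by integrating one pointwise inequality. The
argument (1) proves the ZWW bounds for $p\le1/2$ under weaker hypotheses;
(2) supplies a tight replacement for $p>1/2$, where the printed statement is
false in general; and (3) recovers the printed statement for every surrogate
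and proportion for which it holds.

\appendix

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:zww}}
\label{app:main}
Adding a constant to $\kappa$ changes none of $\Delta_\kappa$, $\psi_\kappa$ and
$G_\kappa$, so assume $\kappa(0)=0$. Then $\kappa\ge0$ on $[0,\infty)$, and
$v(\alpha)=\kappa(\alpha)+\kappa(-\alpha)\ge0$ by convexity. Put
\[
 m=\min(a,b),\qquad d=|a-b|,\qquad
 \sigma=\begin{cases}\phantom{-}1&\text{if }a\ge b,\\-1&\text{otherwise.}\end{cases}
\]
The larger of $a$ and $b$ is $d+m$, so for every real $\alpha$,
\begin{equation}\label{eq:split}
 C^\eta_\kappa(\sigma\alpha)+1=d\,\kappa(\alpha)+m\,v(\alpha).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $f=\operatorname{sign}(h)$ and $D=\{f=\sigma\}$. By \eqref{eq:rd},
$\RD(f)+1=\E[m+d\I_D]$, which is smallest for the classifier $-\sigma$. Hence
\[
 \E[m]=1+\RD^-=1-\RD^+,\qquad \E[d\I_D]=\RD(h)-\RD^- .
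\]
For each fixed $\alpha\in\R$, we have pointwise
\begin{equation}\label{eq:key}
 C^\eta_\kappa(h)-H^-_\kappa(\eta)\ \ge\ -d\,\I_D\,\kappa(\alpha)-m\,v(\alpha).
\end{equation}
Indeed, off $D$ the left side is nonnegative and the right side is nonpositive.
On $D$ we have $h=\sigma|h|$, so \eqref{eq:split} gives
$C^\eta_\kappa(h)+1\ge0$, and it also gives
$H^-_\kappa(\eta)+1\le d\,\kappa(\alpha)+m\,v(\alpha)$. Taking the expectation
of \eqref{eq:key} and then the supremum over $\alpha$ proves the first
inequality.

For the second, apply the first to $\tilde\kappa(\alpha)=-\delta(-\alpha)$, the
function $-h$ and the classifier $-f$. Since
$C^\eta_{\tilde\kappa}(-\alpha)=-C^\eta_\delta(\alpha)-2$, we have
$\Delta_{\tilde\kappa}(-h)=\Delta_\delta(h)$. Also,
$\RD(-f)-\RD^-=\RD^+-\RD(f)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:zww}]
At $\eta=\eta_\mu$ we have $\sigma=1$, $d=\mu$ and $m=1-p\mu$. The right side of
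\eqref{eq:split} is nonnegative when $\alpha\mu\ge0$ and vanishes at
$\alpha=0$. Thus $H^\circ_\kappa(\eta_\mu)=-1$, and
$\psi_\kappa(\mu)=-1-H^-_\kappa(\eta_\mu)=G_\kappa(\mu,1-p\mu)$.

Now let $\mu=\RD(h)-\RD^-=\RD(h)+\RD^+$. The condition
$\RD(h)\le\frac{1-p}{p}\RD^+$, which is automatic for $p\le1/2$, says that
$p\mu\le\RD^+$. In that case $\mu\le1/p$, and
\[
 \psi_\kappa(\mu)=G_\kappa(\mu,1-p\mu)\le G_\kappa(\mu,1-\RD^+)
 \le\Delta_\kappa(h).
\]
The claims for $\delta$ follow by the same reflection as above, under which
$\psi_{\tilde\kappa}=\psi_\delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:tight}}\label{app:tight}
\begin{proof}
Theorem~\ref{thm:main} gives the lower bound. For the upper bound, normalize
$\kappa(0)=0$ and define $v$ as before. Take $\varepsilon>0$ and $\beta<0$, let
$P(S=s^+)=p$, and use the following four points, discarding any of mass zero.
\[
\renewcommand{\arraystretch}{1.4}
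\begin{array}{c|cccc}
 & \x_1&\x_2&\x_3&\x_4\\ \hline
P(\x\mid s^+)&\frac{1-T+\mu}{2}&\frac{1-T}{2}&T-\frac\mu2&0\\
P(\x\mid s^-)&\frac{1-T}{2}&\frac{1-T+\mu}{2}&0&T-\frac\mu2\\
h(\x)&\varepsilon&-\varepsilon&\beta&-\beta
\end{array}
\]
The overlap has mass $1-T$, so $\RD^+=T$. The classifier accepts $\x_1$ and
$\x_4$, so $\RD(h)=\mu-T$, that is, $\RD(h)-\RD^-=\mu$. Summing over the points
gives
\[
 \Delta_\kappa(h)=G_\kappa(\mu,1-T)+\mu\,\kappa(\varepsilon)
 +(1-T)\,v(\varepsilon)+(2T-\mu)\big(\kappa(\beta)-\inf\kappa\big),
\]
where the last term comes from $\x_3,\x_4$ and is absent if $\mu=2T$. A finite
convex function on $\R$ is continuous, so the two middle terms tend to zero
with $\varepsilon$. By continuity and $\kappa\ge\kappa(0)$ on $[0,\infty)$, we
also have $\inf_{\beta<0}\kappa(\beta)=\inf\kappa$. Hence the last term can be
made arbitrarily small when $\kappa$ is bounded below.
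\end{proof}

\end{document}
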